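# Principal Components and Quasi Maximum Likelihood with a sparse working covariance: asymptotic equivalence has critical dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approximate factor model for $n$ series observed over $T$ periods, we let the Gaussian quasi-likelihood fit the idiosyncratic covariances between series that are neighbours in a graph of bounded degree. The graph may be mis-specified. Whether the estimated loadings remain equivalent to Principal Components depends on how fast the graph grows. If balls of radius $k$ contain $O(k^4)$ series, every global maximizer is within $O_{\mathrm P}(n^{-1})$ of the Principal Component estimator. On lattices of dimension five or more, and on expanders, the worst-case distance has exact order $n^{-1/2}$, and Quasi Maximum Likelihood can lose $\sqrt T$-consistency while Principal Components keep it. For vertex-transitive graphs we give a necessary and sufficient condition. These results take $n<T$. For connected graphs this is essentially unavoidable: with $r$ factors, the estimator exists if and only if $T$ is at least the total size of the $r+1$ largest connected components.

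## 1 Introduction

Large panels of financial and macroeconomic series are routinely summarized by a few common factors (Chamberlain and Rothschild, 1983; Stock and Watson, 2002). The model is
$$x_{it}=\lambda_i'F_t+\xi_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$
where the loadings $\lambda_i$ and the factors $F_t$ are unobserved $r$-vectors. It is called approximate because the idiosyncratic components $\xi_{it}$ may be weakly correlated across series and over time.

The loadings are usually estimated by Principal Components (PC; Bai, 2003) or by Gaussian Quasi Maximum Likelihood (QML; Bai and Li, 2012, 2016; Doz et al., 2012). QML needs a working model for the idiosyncratic covariance, and PC does not. Barigozzi (2023, Theorem 3 and Corollary 2) states that the two estimators differ by $O_{\mathrm P}(n^{-1})$ whether the working covariance is spherical, diagonal or unrestricted. This suggests that the working model is immaterial.

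The natural choices between the diagonal and the unrestricted model are sparsity patterns. One may free the covariances between adjacent maturities, bordering regions, or firms that trade with each other. In this paper we ask: **for which patterns is QML still equivalent to PC?**

Let the pattern be a graph of bounded degree, and let $V(k)$ bound the number of series within distance $k$ of any given series. We show that the rate $n^{-1}$ holds whenever
$$\sum_{k\ge1}\frac{k^3}{V(k)}=\infty\tag{2}$$
(Theorem 1 and Corollary 1). This covers banded patterns and lattices of dimension at most four. The result concerns every global maximizer. It needs neither correct specification nor a lower bound on the fitted variances or eigenvalues.

Our second contribution is the converse. On lattices of dimension at least five, and on expanders, there are Gaussian one-factor models in which QML shrinks the PC loadings by a proportion of order $n^{-1/2}$. No pattern of bounded degree can do worse (Theorem 2 and Corollary 2). For vertex-transitive patterns, (2) is necessary as well as sufficient (Theorem 3).

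The proof in Barigozzi (2023) starts from an exact fit of the sample covariance and then uses the boundedness of the fitted idiosyncratic covariance. Restricted models are handled by substitution into that proof, which would give the rate $n^{-1}$ for every bounded working model. However, the exact fit is lost under restrictions, and Theorem 2 shows that this conclusion is false. We do not use the results of that paper.

The closest work on non-diagonal likelihoods is Bai and Liao (2016). They threshold or penalize the idiosyncratic covariance under conditions that make it consistently estimable, whereas here the fitted covariance need not approach the true one. Farnè (2026) studies the detection of factors when the admissible residual links are declared in advance. To our knowledge, a dependence of the estimated loadings on the growth of the pattern has not been noticed before.

A heuristic explains the number four. Suppose that the fitted covariance is stationary on $\mathbb Z^D$, with polynomial spectral density $g$. The likelihood equation for the variance bounds $\int g(\omega)^{-2}d\omega$. A zero of $g$ is at least quadratic, and $|\omega|^{-4}$ is locally integrable only if $D\ge5$. So only then can the fitted matrix approach singularity.

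This integrability mechanism is known in other problems. For stationary Gaussian Markov fields and rational covariance extension, the integral is $\int g^{-1}$ and the critical dimension is two (Künsch, 1981; Ringh et al., 2016; see Zhu and Zorzi, 2023, for higher powers). Quartic volume growth also appears in the potential theory of the bi-Laplacian (Faraji and Grigor'yan, 2019). In our setting the fitted matrix is not stationary, it carries a diverging low-rank term, and the likelihood is not concave.

Section 2 gives the assumptions. Sections 3 and 4 define the estimators and settle the existence of QML. Sections 5 and 6 contain the positive and negative results, and Section 7 concludes. The proofs are in the appendices.

## 2 Model and Assumptions

Write (1) as $X=F\Lambda'+\Xi$, where $X$ is $T\times n$. Limits are taken as $n\to\infty$, possibly along a subsequence, with $T=T_n\to\infty$. The model may change with $n$, but the constants in the assumptions may not.

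We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, $e_i$ for the coordinate vectors and $\iota$ for the vector of ones. The letters $c,C$ denote positive constants that do not depend on $n$ or $T$.

**Assumption 1** (common component). *The number $r$ is fixed, $\max_i\|\lambda_i\|\le M_\Lambda$, $n^{-1}\Lambda'\Lambda\succeq m_\Lambda I_r$ with $m_\Lambda>0$, and $T^{-1}F'F=I_r$.*

These are the usual conditions of bounded loadings, pervasiveness and normalized factors.

**Assumption 2** (idiosyncratic component). *Let $R=T^{-1}\Xi'(I_T-T^{-1}FF')\Xi$. There are constants $0<c_\xi\le C_\xi$ such that the event*
$$\mathcal E=\{T^{-1}\Xi'\Xi\preceq C_\xi I_n,\ \ R\succeq c_\xi I_n\}$$
*has probability tending to one.*

This requires $n\le T-r$. It holds if $\limsup n/T<1$ and $\Xi$ is a centered Gaussian array, independent of $F$, whose $nT\times nT$ covariance has eigenvalues bounded away from zero and infinity (Lemma C.2). Heteroskedasticity, serial correlation and cross-sectional correlation are therefore allowed. Theorem 1 is deterministic on $\mathcal E$ and uses no other distributional property.

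**Assumption 3** (working pattern). *$G=G_n$ is a graph on $\{1,\dots,n\}$ whose degrees are at most $d$.*

Nothing links $G$ to the true covariance. Let $b_1\ge b_2\ge\cdots$ be the sizes of its connected components, followed by zeros. Let $V_n(k)$ be the largest number of vertices in a ball of radius $k$. For $A>0$ define
$$\Psi_n(x)=\sum_{1\le k\le x}\frac{k^3}{V_n(k)},\qquad \rho_n(A)=\min\{\rho\in\mathbb N:\Psi_n(\rho)>A\}.$$
Since $V_n(k)\le b_1$, we have $\Psi_n(\rho)\ge\rho^4/(4b_1)$, and hence
$$1\le\rho_n(A)\le(4Ab_1)^{1/4}+1.\tag{3}$$

Loadings are identified up to rotation, so we compare $n\times r$ matrices through
$$\operatorname{dist}(L,B)=\min_{Q'Q=I_r}n^{-1/2}\|LQ-B\|.$$

## 3 Principal Component Analysis

Let $S=T^{-1}X'X$ have eigenvalues $\hat\mu_1\ge\dots\ge\hat\mu_n$. The PC estimator is $\hat\Lambda=\hat V\hat M^{1/2}$, where $\hat M=\operatorname{diag}(\hat\mu_1,\dots,\hat\mu_r)$ and $\hat V$ contains the corresponding orthonormal eigenvectors. The unfeasible least squares estimator is $\Lambda^{\rm OLS}=T^{-1}X'F$, and it satisfies $S=\Lambda^{\rm OLS}\Lambda^{\rm OLS\prime}+R$.

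On $\mathcal E$ and for large $n$, Weyl's inequalities and the triangle inequality give
$$S\succeq c_\xi I_n,\qquad \max_iS_{ii}\le C,\qquad \hat\mu_{r+1}\le C_\xi,\qquad cn\le\hat\mu_r\le\hat\mu_1\le Cn.\tag{4}$$
Thus, for both $B=\hat\Lambda$ and $B=\Lambda^{\rm OLS}$,
$$S=BB'+N,\qquad 0\preceq N\preceq C_\xi I_n.\tag{5}$$

We shall use the following consequence of the polar decomposition. For any $r\times r$ matrix $H$ there is an orthogonal $O$ with
$$\|H-O\|\le\|H'H-I_r\|.\tag{6}$$
For example, take $U=\hat V\hat M^{-1/2}$ and $H=\Lambda^{\rm OLS\prime}U$. Then $\hat\Lambda=\Lambda^{\rm OLS}H+RU$, $H'H=I_r-U'RU$ and $\|U\|^2\le C/n$. This recovers the familiar fact that, on $\mathcal E$,
$$\operatorname{dist}(\hat\Lambda,\Lambda^{\rm OLS})\le C/n.\tag{7}$$

## 4 Quasi Maximum Likelihood

Let $\mathbb S(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Fix any $M>0$. A pair $(L,\Gamma)$, with $L\in\mathbb R^{n\times r}$, is *admissible* if
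$$\Gamma\in\mathbb S(G),\qquad\Gamma\succeq0,\qquad\max_i\Gamma_{ii}\le M,\qquad LL'+\Gamma\succ0.\tag{8}$$
Up to a constant, the quasi-log-likelihood is $-\frac T2f(LL'+\Gamma;S)$, where
$$f(\Sigma;S)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).$$
A QML estimator $(\hat\Lambda^G,\hat\Gamma^G)$ is any global maximizer over the admissible pairs.

Every admissible $\Gamma$ has absolute row sums at most $(d+1)M$, so the fitted model is itself an approximate factor model. We put $\beta=(d+1)M+1$. Singular $\Gamma$, that is, Heywood cases, are allowed.

**Proposition 1.** *Let $G$ be any graph, and suppose that any $\min(n,T)$ columns of $X$ are linearly independent. If $T\ge b_1+\dots+b_{r+1}$, a QML estimator exists. Otherwise the quasi-likelihood is unbounded.*

The rank condition holds almost surely if $X$ has a density. For the empty graph the threshold is $r+1$, as in Robertson and Symons (2007). For $r=0$ it is $b_1$, as in Drton et al. (2019). For a connected pattern, even a tridiagonal one, the estimator exists only if $n\le T$. For such patterns the regime $\limsup n/T<1$ leaves out only the boundary $n/T\to1$.

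## 5 The PC and QML estimators are equivalent up to dimension four

**Theorem 1.** *Under Assumptions 1–3 there are constants $A$ and $C$, depending only on $r,d,M,M_\Lambda,m_\Lambda,c_\xi,C_\xi$, such that the following holds on $\mathcal E$ for large $n$. A QML estimator exists. For every QML estimator, for $B\in\{\hat\Lambda,\Lambda^{\rm OLS}\}$, and with $\rho=\rho_n(A)$:*

*(a) $\operatorname{dist}(\hat\Lambda^G,B)\le C\rho^2/n$;*

*(b) there is an orthogonal $Q$ such that, for every nonempty $\mathcal I\subset\{1,\dots,n\}$,*
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\|e_i'(\hat\Lambda^GQ-B)\|^2\le C\left(\frac{\rho^4}{n^2}+\frac{\rho^2}{n|\mathcal I|}\right).$$

**Corollary 1.** *Under Assumptions 1–3:*

*(a) if $V_n(k)\le V(k)$ for all $n$ and $k$, and $V$ satisfies (2), then $\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)=O_{\mathrm P}(n^{-1})$;*

*(b) for every pattern, $\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)=O_{\mathrm P}(\sqrt{b_1}/n)=O_{\mathrm P}(n^{-1/2})$.*

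Part (a) applies whenever the series sit at distinct points of $\mathbb Z^D$, $D\le4$, and only series within a fixed distance are linked. The locations may be irregular, and no stationarity is needed.

**Remark 1.** Suppose that the eigenvalues of $n^{-1}\Lambda'\Lambda$ stay separated. Rotate $\hat\Lambda^G$ so that $\hat\Lambda^{G\prime}\hat\Lambda^G$ is diagonal with decreasing entries. For $B=\hat\Lambda$, Theorem 1 gives $n^{-1}\|Q'\hat\Lambda^{G\prime}\hat\Lambda^GQ-\hat M\|\le C\rho^2/n$. By the Davis–Kahan theorem, $Q$ is within $C\rho^2/n$ of a diagonal matrix of signs. So the comparison with PC also holds under the identification used by Barigozzi (2023).

**Remark 2.** In the setting of Corollary 1(a), let $\sqrt T/n\to0$. Draw $i$ uniformly from any set $\mathcal I$ with $n|\mathcal I|/T\to\infty$. By Theorem 1(b), the $i$th rows of the two estimators differ by $o_{\mathrm P}(T^{-1/2})$, so they share any limit law on the $\sqrt T$ scale. If $T$ is of order $n$, it suffices that $|\mathcal I|\to\infty$. For a single prescribed row, our bound gives only $O_{\mathrm P}(n^{-1/2})$.

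## 6 The equivalence fails from dimension five

Let $\Delta$ be the Laplacian of $G$, so that $x'\Delta x$ is the sum of $(x_i-x_j)^2$ over the edges.

**Theorem 2.** *Let Assumption 3 hold. Suppose that, for some $A_0$ and some positive $\eta_n\to0$,*
$$\max_i\big[(\Delta+\eta_nI_n)^{-2}\big]_{ii}\le A_0.\tag{9}$$
*Let $\limsup n/T<1$ and $\sqrt n\log n=O(\eta_nT)$. Then there is a model with $r=1$, satisfying Assumptions 1 and 2 for large $n$, with the following properties.*

*(a) The $F_t$ are independent random signs. Independently of them, the vectors $\xi_t$ are i.i.d. $\mathcal N(0,\Gamma^\xi)$. The eigenvalues of $\Gamma^\xi$ are bounded away from zero and infinity, and $\Gamma^\xi_{ij}=0$ if $i$ and $j$ are at distance more than three in $G$.*

*(b) With probability tending to one, every QML estimator satisfies, after a choice of sign,*
$$n^{-1/2}\big\|\hat\Lambda^G-(1-\delta_n)\hat\Lambda\big\|\le C\sqrt{\eta_n}\,\delta_n\quad\text{for some}\quad \delta_n\in\Big[\frac c{n\eta_n},\frac C{\sqrt n}\Big].$$
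*In particular, $\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)\ge c/(n\eta_n)$.*

In this model the mis-specification leads the likelihood to assign almost no idiosyncratic variance to the equally weighted average of the series. The loadings have a small cross-sectional mean, of order $\sqrt{\eta_n}$, so that average is in fact a noisy measure of the factor. QML relies on it, and the loadings are attenuated as in a regression with measurement error.

For homogeneous patterns the upper and lower bounds meet.

**Theorem 3.** *Let the graphs $G_n$ be vertex-transitive and satisfy Assumption 3.*

*(a) For every $A$ such that $\rho_n(A)\to\infty$, condition (9) holds with $\eta_n=\rho_n(A)^{-2}$. Hence, if $T\ge n\log n$, there is a model in which $\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)\ge c\rho_n(A)^2/n$ with probability tending to one.*

*(b) Suppose that $V_n(k)\to V(k)$ for each $k$, and that $\limsup n/T<1$. Then $\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)=O_{\mathrm P}(n^{-1})$ in every model satisfying Assumptions 1 and 2 if and only if (2) holds.*

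The convergence required in (b) always holds along a subsequence, because the degrees are bounded.

**Corollary 2.** *Let $G_n$ be the nearest-neighbour graph of $(\mathbb Z/m\mathbb Z)^D$, with $D\ge5$ and $n=m^D$. Alternatively, let $G_n$ have bounded degree and a second smallest Laplacian eigenvalue bounded away from zero. If $T\ge n\log n$, there is a model as in Theorem 2(a) in which, with probability tending to one,*
$$cn^{-1/2}\le\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)\le Cn^{-1/2}.$$
*If also $\sqrt T/n\to0$, then $\sqrt T\operatorname{dist}(\hat\Lambda,\Lambda)=O_{\mathrm P}(1)$, whereas $\sqrt T\operatorname{dist}(\hat\Lambda^G,\Lambda)\to_{\mathrm P}\infty$.*

**Remark 3.** A lower bound on the fitted variances, as in Bai and Li (2016, Assumption D), does not prevent the failure. Theorems 1 and 2 remain true if (8) also requires $\Gamma_{ii}\ge\underline\sigma^2$, for a fixed $\underline\sigma^2\le M/(d+1)$. Their proofs compare the maximizer with only three kinds of covariance: the path in Proposition B.1, convex combinations with $MI_n$, and the matrix $\Gamma_0$ of Section A.4. All three satisfy this constraint.

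A fixed lower bound on the fitted *eigenvalues* does prevent it, for any working model and any ratio of $n$ to $T$.

**Proposition 2.** *Let Assumption 1 hold and let $\|\Xi\|^2=O_{\mathrm P}(n+T)$. Fix $0<\tau\le\beta$, and let $\mathcal C_n$ be any nonempty closed subset of $\{\Gamma:\tau I_n\preceq\Gamma\preceq\beta I_n\}$. Then the quasi-likelihood has a maximizer over $\mathbb R^{n\times r}\times\mathcal C_n$. As $n,T\to\infty$, every maximizer $(L,\Gamma)$ satisfies $\operatorname{dist}(L,\hat\Lambda)=O_{\mathrm P}(n^{-1}+T^{-1})$.*

## 7 Concluding remarks

The number of fitted covariances does not decide whether QML is equivalent to PC. A wide band is harmless, while an expander of degree three can destroy $\sqrt T$-consistency. For banded and ordinary spatial patterns, the likelihood keeps the fitted covariance of the data away from singularity by itself. For network patterns it is prudent to impose an eigenvalue floor. This issue cannot be seen in the diagonal model, where a floor on the variances is already a floor on the eigenvalues.

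The results have three limits. The negative ones are worst-case statements, obtained from mis-specified patterns and loadings that vary with $n$. We have not proved asymptotic normality for a single prescribed row. Finally, for disconnected patterns with $n>T$ we have characterized existence, but we have proved equivalence only under an eigenvalue floor.

## A Proof of main results

For a pair $(L,\Gamma)$ we always write $\Sigma=LL'+\Gamma$, $K=\Sigma^{-1}$ and $\kappa=\|K\|$.

### A.1 Proof of Proposition 1

*Unboundedness.* Let $T<b_1+\dots+b_{r+1}$, and consider the union of the $r+1$ largest components. Each column of $X$ indexed by this union lies in the span of the other such columns. Hence there is $w\in\ker X$ whose support is exactly the union.

On each of these components let $\Gamma_*=D^{-1}\Delta D^{-1}$, where $\Delta$ is the Laplacian of the component and $D$ is the diagonal matrix of the corresponding entries of $w$. Let $\Gamma_*$ be the identity elsewhere, and rescale it so that its diagonal is at most $M/2$. Its kernel contains $w$ and has dimension at most $r+1$.

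Let the columns of $L$ span $\ker\Gamma_*\cap w^\perp$. The kernel of $LL'+\Gamma_*$ is then spanned by $w$, and $Sw=0$. Therefore $f(LL'+\Gamma_*+tI;S)=\log t+O(1)\to-\infty$ as $t\downarrow0$.

*Existence.* Let $T\ge b_1+\dots+b_{r+1}$. We claim that there is $c_S>0$, depending on the sample, such that
$$\operatorname{tr}(KS)\ge c_S\|K\|\quad\text{for all admissible pairs.}\tag{A.1}$$
By continuity it suffices to treat $\Gamma\succ0$. If (A.1) fails, there is a sequence with $K_m/\|K_m\|\to K_\infty\ne0$ and $XK_\infty=0$.

Put $W_m=\Gamma_m^{-1}/\|K_m\|$. Then $W_m-K_m/\|K_m\|$ is positive semidefinite of rank at most $r$. The matrix $W_m$ is block diagonal, so it has an orthonormal eigenbasis in which each vector is supported on one component. Order this basis by decreasing eigenvalues. Along a subsequence the vectors converge to $u_1,\dots,u_n$, each supported on one component, and the eigenvalues converge in $[0,\infty]$.

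Let $q\ge1$ be the number of nonzero limits, and let $\mathcal U=\operatorname{span}(u_1,\dots,u_q)$. Since $K_m/\|K_m\|\preceq W_m$, the range of $K_\infty$ lies in $\mathcal U$. By Weyl's inequality its dimension is at least $\max(1,q-r)$. As $X$ vanishes on this range,
$$\dim X\mathcal U\le\min(q-1,r).$$
But $u_1,\dots,u_{\min(q,r+1)}$ are supported on at most $r+1$ components, and the corresponding columns of $X$ are independent. So $\dim X\mathcal U\ge\min(q,r+1)$, a contradiction.

By (A.1), $f(\Sigma;S)\ge-n\log\|K\|+c_S\|K\|$. Thus $\|K\|$ is bounded on each sublevel set of $f$. The inequality $\log\det\Sigma\le f$ then bounds $\Sigma$, and therefore $L$ and $\Gamma$. The sublevel sets are compact, so the minimum of $f$ is attained. ∎

### A.2 Proof of Theorem 1

Work on $\mathcal E$, and take $B,N$ as in (5). By Proposition B.1 a maximizer exists, and every maximizer $(L,\Gamma)$ satisfies
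$$SKL=L,\qquad\max_i\|Ke_i\|\le a,\qquad\operatorname{tr}K\le an,\qquad\kappa\le\|K\|_F\le a\sqrt n.\tag{A.2}$$

*Step 1: no factor is missed.* Let $t=n^{-1/2}$, $\Gamma_1=(1-t)\Gamma+tMI$ and $\Sigma_1=LL'+\Gamma_1$. Since $(1-t)\Sigma\preceq\Sigma_1\preceq\Sigma+tMI$,
$$f(\Sigma_1;N)\le f(\Sigma;N)+tM\operatorname{tr}K+\frac t{1-t}\operatorname{tr}(KN)\le f(\Sigma;N)+C\sqrt n.$$
The pair $(B,\Gamma_1)$ is admissible. Optimality and both parts of Lemma C.1, with $\eta=tM$, give
$$f(\Sigma;N)+\operatorname{tr}(B'KB)=f(\Sigma;S)\le f(BB'+\Gamma_1;S)\le f(\Sigma_1;N)+C\sqrt n.$$
Hence $\operatorname{tr}(B'KB)\le C\sqrt n$, and
$$\|K^{1/2}SK^{1/2}\|\le\operatorname{tr}(B'KB)+\kappa\|N\|\le C\sqrt n.$$
So $S\preceq C\sqrt n\,\Sigma$. By (4), Proposition B.3 applies for large $n$.

*Step 2: the growth of the graph bounds $\kappa$.* By (A.2) and Proposition B.2, $\Psi_n(\sqrt{\beta\kappa/2})\le A$ for a constant $A$. Therefore $\beta\kappa\le2\rho^2$, where $\rho=\rho_n(A)$.

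*Step 3: conclusion.* Proposition B.3 now gives
$$L=BH+NU,\qquad\|U\|^2\le C\rho^2/n,\qquad\|H'H-I_r\|\le C\rho^2/n.$$
Choose $O$ as in (6) and set $Q=O'$. Then
$$LQ-B=B(H-O)Q+NUQ.$$
Each row of the first term has norm at most $C\rho^2/n$, because $\|e_i'B\|^2\le S_{ii}\le C$. The second term has squared Frobenius norm at most $C\rho^2/n$. This proves (b). Taking $\mathcal I=\{1,\dots,n\}$ proves (a). ∎

### A.3 Proof of Corollary 1

Under the hypothesis of (a), $\rho_n(A)$ is bounded in $n$ for every $A$, so Theorem 1(a) gives the claim. Part (b) follows from Theorem 1(a) and (3). ∎

### A.4 Proof of Theorem 2

By rescaling the data we may assume that $M=d+1$. Write $\eta=\eta_n$, and take $n$ so large that $\eta\le1$ and $\eta^{-2}>A_0$. By (9), $G$ then has no isolated vertex. Since $\Delta\iota=0$, summing the diagonal entries in (9) gives $\eta^{-2}\le A_0n$. Thus
$$\eta^{-1}\le\sqrt{A_0n}\le A_0\,\eta n.\tag{A.3}$$

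*Step 1: the model.* Let $\Gamma_0=\Delta+\eta I$. It lies in $\mathbb S(G)$ and its diagonal is at most $M$. Let $\Pi\in\mathbb S(G)$ agree with $\Gamma_0^{-2}+\iota\iota'$ on the diagonal and on the edges. By (9), $\|\Pi\|\le\pi_0:=(d+1)(A_0+1)$. Set
$$\varepsilon=\frac1{4\beta\pi_0},\qquad\Gamma^\xi=\Gamma_0+\varepsilon(I-\Gamma_0\Pi\Gamma_0).$$
This matrix vanishes beyond distance three, and Proposition B.4 bounds its eigenvalues. Generate $F_t$ and $\xi_t$ as in part (a). Assumption 2 holds by Lemma C.2.

The average of $\sigma'\Delta\sigma$ over $\sigma\in\{-1,1\}^n$ is $\operatorname{tr}\Delta\ge n$. So some such $\sigma$ has $\|\Delta\sigma\|\ge\sqrt n$. Put $\psi=\sqrt n\,\sigma/\|\Delta\sigma\|$, whose entries lie in $[-1,1]$, and define
$$\Lambda=\Delta\psi+\alpha\sqrt\eta\,\iota.$$
The constant $\alpha>0$ is chosen in Step 3. We have $\|\Lambda\|^2=n(1+\alpha^2\eta)$. Whatever $\alpha$ is, Assumption 1 holds for large $n$ with $m_\Lambda=1$ and $M_\Lambda=2d+1$. Consequently the constants in (4), (A.2) and Step 2 do not depend on $\alpha$.

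*Step 2: locating the fitted covariance.* Let $(L,\Gamma)$ be any maximizer, and put $B=\Lambda^{\rm OLS}$ and $\Gamma_1=\Gamma+\eta I$. Lemma C.1(b) and $R\preceq S$ give
$$f(\Gamma_1;R)\le f(\Sigma+\eta I;R)+C_\xi/\eta\le f(\Sigma;S)+\eta\operatorname{tr}K+C_\xi/\eta.$$
Optimality and Lemma C.1(a) give
$$f(\Sigma;S)\le f(BB'+\Gamma_0;S)\le f(\Gamma_0;R)+C\log n.$$
By (A.2) and (A.3), it follows that $f(\Gamma_1;R)-f(\Gamma_0;R)\le C\eta n$.

We next replace $R$ by $\Gamma^\xi$. By (9), $\|\Gamma_0^{-1}\|_F^2\le A_0n$. The matrix $\Gamma_1^{-1}-(\Sigma+\eta I)^{-1}$ has rank at most one and norm at most $1/\eta$, so $\|\Gamma_1^{-1}\|_F\le a\sqrt n+1/\eta\le C\sqrt n$. Lemma C.3 therefore covers both $\Gamma_0$ and $\Gamma_1$. Its error bound is $O(\eta n)$, by (A.3) and the condition on $T$. Thus, with probability tending to one,
$$f(\Gamma_1;\Gamma^\xi)-f(\Gamma_0;\Gamma^\xi)\le C\eta n.$$

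Now let $E=\Gamma_1-\Gamma_0=\Gamma-\Delta$. Then $\iota'E\iota=\iota'\Gamma\iota\ge0$. Proposition B.4 yields a constant $C_1$, independent of $\alpha$, such that
$$\iota'\Gamma\iota\le C_1\eta n,\qquad\|E\|_F^2\le C_1\eta n.\tag{A.4}$$

*Step 3: the weights $KL$ are large.* By Step 1 of Section A.2, Proposition B.3 applies. Write $v=KL$, $\gamma=1-L'v$ and $h=B'v$, and choose the sign of $L$ so that $h\ge0$. Since $\kappa\le a\sqrt n$,
$$\Gamma v=\gamma L,\quad L=hB+Rv,\quad1-h^2=\gamma+v'Rv,\quad0\le\gamma\le\frac Cn,\quad\|v\|^2\le\frac C{\sqrt n}.\tag{A.5}$$
In particular $h\to1$. Also $\|B-\Lambda\|\le\sqrt{C_\xi}$ on $\mathcal E$, and $\sqrt\eta\,n/\sqrt n\to\infty$ by (A.3). Hence, for large $n$,
$$\|L\|\le2\sqrt n,\qquad\iota'L=h\alpha\sqrt\eta\,n+O(\sqrt n)\ge\tfrac12\alpha\sqrt\eta\,n.$$

We have $v'\Gamma v=\gamma(1-\gamma)\le\gamma$. The Cauchy–Schwarz inequality and (A.4) give
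$$\gamma\,\iota'L=\iota'\Gamma v\le(\iota'\Gamma\iota)^{1/2}(v'\Gamma v)^{1/2}\le(C_1\eta n\gamma)^{1/2}.$$
Therefore $\gamma\le4C_1/(\alpha^2n)$. Substituting $\Delta=\Gamma-E$ in the definition of $\Lambda$,
$$h=\gamma\,\psi'L-\psi'Ev+\alpha\sqrt\eta\,\iota'v+(B-\Lambda)'v.$$
Here $|\psi'L|\le2n$. Moreover $\|E\psi\|^2\le(d+1)\|E\|_F^2$, since each row of $E$ has at most $d+1$ nonzero entries. Thus
$$h\le\frac{8C_1}{\alpha^2}+C(1+\alpha)\sqrt{\eta n}\,\|v\|.$$
Choose $\alpha^2=32C_1$. Since $h\to1$, we conclude that $\|v\|^2\ge c/(\eta n)$.

*Step 4: attenuation.* Set $\delta_n=1-h$. By (A.5),
$$\frac c{\eta n}\le\frac{c_\xi}2\|v\|^2\le\frac{1-h^2}2\le\delta_n\le1-h^2\le\frac C{\sqrt n}.$$
It follows that
$$n^{-1/2}\|L-(1-\delta_n)B\|=n^{-1/2}\|Rv\|\le C\sqrt{\delta_n/n}\le C\sqrt\eta\,\delta_n.$$
By (7), replacing $B$ with $\pm\hat\Lambda$ adds at most $C/n\le C\eta\,\delta_n$. This proves the display in (b). Since $n^{-1/2}\|\hat\Lambda\|\to1$, we obtain $\operatorname{dist}(L,\hat\Lambda)=\delta_n(1+o(1))$. ∎

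### A.5 Proof of Theorem 3

Let $\rho=\rho_n(A)\ge2$. By minimality, $\Psi_n(\rho-1)\le A$. Also $\rho^3/V_n(\rho)\le8(\rho-1)^3/V_n(\rho-1)\le8A$. So $\Psi_n(\rho)\le9A$, and Lemma C.4 gives (9). By (3), $\eta_n\ge cn^{-1/2}$, so Theorem 2 applies when $T\ge n\log n$. This proves (a).

If (2) holds, then $\rho_n(A)$ is bounded for every $A$, and Theorem 1 gives the rate $n^{-1}$. If (2) fails, take $A$ larger than the sum of the series. Then $\rho_n(A)\to\infty$. The left side of (9) decreases in $\eta_n$, so (9) holds with $\eta_n=\max\{\rho_n(A)^{-2},n^{-1/4}\}$. For this choice, $\sqrt n\log n=O(\eta_nT)$. Theorem 2 provides a model with $n\operatorname{dist}(\hat\Lambda^G,\hat\Lambda)\to_{\mathrm P}\infty$. ∎

### A.6 Proof of Corollary 2

Let $\rho=\lceil n^{1/4}\rceil$ and $\eta_n=\rho^{-2}$. On the lattice, $V_n(k)\ge c\min(k^D,n)$, so
$$\Psi_n(\rho)\le C\sum_{k\ge1}k^{3-D}+C\rho^4/n\le C.$$
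Lemma C.4 gives (9). If instead the second smallest eigenvalue of $\Delta$ is at least $g_0>0$, the left side of (9) is at most $(n\eta_n^2)^{-1}+g_0^{-2}\le C$.

The two bounds now follow from Theorem 2 and Corollary 1(b). In this model $\mathbb E\|\Lambda^{\rm OLS}-\Lambda\|^2=\operatorname{tr}(\Gamma^\xi)/T\le Cn/T$. Together with (7), the triangle inequality and $T/n\to\infty$, this gives the last claim. ∎

### A.7 Proof of Proposition 2

A maximizer exists because $\mathcal C_n$ is compact and $f\to\infty$ as $\|L\|\to\infty$. Take $B=\hat\Lambda$ and $N=S-BB'$, and put $\nu=\|N\|$. By Weyl's inequalities,
$$\nu\le\|\Xi\|^2/T=O_{\mathrm P}(1+n/T)=o_{\mathrm P}(n),$$
and $cn\le\hat\mu_r\le\hat\mu_1\le Cn$ with probability tending to one. Any maximizer has $\kappa\le1/\tau$, and the first-order condition in $L$ gives $SKL=L$.

Compare $(L,\Gamma)$ with $(B,\Gamma)$. Lemma C.1 gives
$$\operatorname{tr}(B'KB)\le r\log(1+\hat\mu_1/\tau)+r+r\nu/\tau.$$
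Hence $\|K^{1/2}SK^{1/2}\|=o_{\mathrm P}(n)$, and Proposition B.3 applies with probability tending to one. It gives $L=BH+NU$ with $\|U\|^2\le C/n$ and $\|H'H-I_r\|\le C(1+\nu)/n$. By (6), $\operatorname{dist}(L,\hat\Lambda)\le C(1+\nu)/n$. ∎

## B Auxiliary propositions

**Proposition B.1.** *Under Assumptions 1–3, on $\mathcal E$, a QML estimator exists. Every QML estimator satisfies (A.2), with $a$ depending only on $M,M_\Lambda,c_\xi,C_\xi$.*

*Proof.* Since $S\succeq c_\xi I$, (A.1) holds, and existence follows as in Section A.1. The differential of $f$ is $\operatorname{tr}[(K-KSK)\,d\Sigma]$. As $L$ is unconstrained, $(K-KSK)L=0$, that is, $SKL=L$.

Fix $i$. For $0\le t<1$ let $D_t=I-te_ie_i'$, and consider the pair
$$\big(D_tL,\ \ D_t\Gamma D_t+M\{1-(1-t)^2\}e_ie_i'\big).$$
It is admissible, because its $i$th variance is a convex combination of $\Gamma_{ii}$ and $M$. At $t=0$, the derivative of $\Sigma$ along this path is $-e_ie_i'\Sigma-\Sigma e_ie_i'+2Me_ie_i'$. With $z=Ke_i$, optimality gives
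$$-2+2Me_i'z+2e_i'Sz-2Mz'Sz\ge0.$$
Hence
$$z'Sz\le\|z\|+M^{-1}(S_{ii}\,z'Sz)^{1/2}\le\big(c_\xi^{-1/2}+M^{-1}S_{ii}^{1/2}\big)(z'Sz)^{1/2}.$$
Since $S_{ii}^{1/2}\le M_\Lambda+C_\xi^{1/2}$ and $c_\xi\|z\|^2\le z'Sz$, we obtain $\|z\|\le a$. The remaining bounds in (A.2) follow by summing over $i$. ∎

**Proposition B.2.** *Let $\Gamma\in\mathbb S(G)$ with $0\preceq\Gamma\preceq\beta I$, let $L$ be $n\times r$, and let $\Sigma\succ0$. If $\max_i\|Ke_i\|\le a$, then, for an absolute constant $C$,*
$$\Psi_n\big(\sqrt{\beta\kappa/2}\big)\le C(1+r)a^2\beta^2.$$

*Proof.* Let $u$ be a unit vector with $Ku=\kappa u$. Then $u'\Gamma u\le1/\kappa$ and $|u_i|\le a/\kappa$.

Put $W=(\Gamma+\kappa^{-1}I)^{-1}$. The matrix $W-(\Sigma+\kappa^{-1}I)^{-1}$ has rank at most $r$ and norm at most $\kappa$, so its squared Frobenius norm is at most $r\kappa^2$. Also $\|(\Sigma+\kappa^{-1}I)^{-1}e_i\|\le\|Ke_i\|$. Therefore
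$$\sum_iu_i^2(W^2)_{ii}\le2a^2+2(a/\kappa)^2r\kappa^2=2(1+r)a^2.\tag{B.1}$$

We bound the left side from below using Fejér kernels. For $s=\beta\sin^2\vartheta\in[0,\beta]$, let
$$q_m(s)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2=\frac1{m^2}\sum_{j,l=1}^m\cos\{2(j-l)\vartheta\}.$$
This is a polynomial in $s$ of degree $m-1$, and $0\le q_m(s)\le\min\{1,\beta/(m^2s)\}$. The inequality $1-\cos2j\vartheta\le2j^2\sin^2\vartheta$ gives $q_m(s)\ge1-m^2s/(3\beta)$. So $p_k=q_{\lceil k/3\rceil}^3$ has degree at most $k$, and on $[0,\beta]$
$$\max\{0,\,1-k^2s/\beta\}\le p_k(s)\le\min\{1,\,(9\beta/(k^2s))^3\}.\tag{B.2}$$

Let $x=\sqrt{\beta\kappa/2}$ and $1\le k\le x$. The matrix $P=p_k(\Gamma)$ is positive semidefinite, and $P_{ij}=0$ if $i$ and $j$ are at distance more than $k$. By (B.2), $u'Pu\ge1-k^2/(\beta\kappa)\ge1/2$. Using $2|u_iu_jP_{ij}|\le u_i^2P_{ii}+u_j^2P_{jj}$, we get
$$\tfrac12\le u'Pu\le V_n(k)\sum_iu_i^2\,[p_k(\Gamma)]_{ii}.\tag{B.3}$$

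Splitting the sum at $k=3\sqrt{\beta/s}$, the upper bound in (B.2) gives
$$\sum_{1\le k\le x}k^3p_k(s)\le\min\{x^4,\,C\beta^2s^{-2}\}\le C\beta^2(s+\kappa^{-1})^{-2}.$$
Thus $\sum_{k\le x}k^3p_k(\Gamma)\preceq C\beta^2W^2$. Multiply (B.3) by $k^3/V_n(k)$, sum over $k\le x$, and apply (B.1). ∎

**Proposition B.3.** *Let $0\preceq\Gamma\preceq\beta I$, $\Sigma\succ0$ and $SKL=L$. Suppose that $S\preceq\theta\Sigma$ for some $1\le\theta\le\hat\mu_r/(2\beta)$. Put $U=KL$ and $J=I_r-L'U$. Then*
$$\Gamma U=LJ,\qquad0\preceq J\preceq\frac{2\beta}{\hat\mu_r}I_r,\qquad\|U\|^2\le\frac{2(1+\beta\kappa)}{\hat\mu_r}.$$
*Moreover, if $S=BB'+N$ and $H=B'U$, then $L=BH+NU$ and $I_r-H'H=J+U'NU$.*

*Proof.* The three identities follow from $\Sigma U=SU=L$.

We first bound $L'L$ from below. The matrices $L'U=L'KL$ and $L'$ have the same range. So any $x\in\mathbb R^n$ can be written as $x=y+Uz$ with $L'y=0$. Then $y'\Gamma U=y'LJ=0$, which gives $y'\Gamma y\le x'\Gamma x$. Since $(S-\Sigma)U=0$,
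$$x'(S-\Sigma)x=y'(S-\Sigma)y\le(\theta-1)y'\Gamma y\le(\theta-1)x'\Gamma x.$$
Hence $S\preceq LL'+\theta\beta I$. Weyl's inequality gives $L'L\succeq(\hat\mu_r/2)I_r$.

We have $J\succeq0$ because $LL'\preceq\Sigma$. From $K\succeq(LL'+\beta I)^{-1}$ we get $J\preceq\beta(L'L+\beta I_r)^{-1}$, which proves the upper bound on $J$.

Finally, for a unit vector $z$ write $Uz=p+y$, where $p$ is the orthogonal projection of $Uz$ on the range of $L$. Then $p=L(L'L)^{-1}(I_r-J)z$ and $0\preceq I_r-J\preceq I_r$, so $\|p\|^2\le2/\hat\mu_r$. Since $y'\Gamma(p+y)=0$, the Cauchy–Schwarz inequality gives $y'\Gamma y\le p'\Gamma p$. Therefore
$$\|y\|^2\le\kappa\,y'\Sigma y=\kappa\,y'\Gamma y\le\beta\kappa\|p\|^2.\qquad∎$$

**Proposition B.4.** *Let $\Gamma_0,\Gamma_1\in\mathbb S(G)$ with $0\prec\Gamma_j\preceq\beta I$. Let $\Pi\in\mathbb S(G)$ agree with $\Gamma_0^{-2}+\iota\iota'$ on the diagonal and on the edges. For $0<\varepsilon\le1/(4\beta\|\Pi\|)$, put $\Gamma^\xi=\Gamma_0+\varepsilon(I-\Gamma_0\Pi\Gamma_0)$. Then $\varepsilon I\preceq\Gamma^\xi\preceq(2\beta+\varepsilon)I$ and, with $E=\Gamma_1-\Gamma_0$,*
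$$f(\Gamma_1;\Gamma^\xi)-f(\Gamma_0;\Gamma^\xi)\ge\varepsilon\,\iota'E\iota+\frac{\|E\|_F^2}{4\beta^2}.$$

*Proof.* The eigenvalue bounds follow from $\pm\varepsilon\Gamma_0\Pi\Gamma_0\preceq\Gamma_0/4$.

Let $Z=E\Gamma_1^{-1}E\succeq0$ and $\mathcal D=f(\Gamma_1;\Gamma_0)-f(\Gamma_0;\Gamma_0)$. We have $\Gamma_1^{-1}-\Gamma_0^{-1}=\Gamma_0^{-1}(Z-E)\Gamma_0^{-1}$. Since $E\in\mathbb S(G)$, we also have $\operatorname{tr}[(\Pi-\Gamma_0^{-2})E]=\iota'E\iota$. Hence
$$f(\Gamma_1;\Gamma^\xi)-f(\Gamma_0;\Gamma^\xi)=\mathcal D+\varepsilon\operatorname{tr}[(\Gamma_0^{-2}-\Pi)(Z-E)]\ge\mathcal D+\varepsilon\,\iota'E\iota-\frac{\operatorname{tr}Z}{4\beta}.\tag{B.4}$$

Let $Y=\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}$ have eigenvalues $y_j$ and orthonormal eigenvectors $w_j$. Then
$$\mathcal D=\sum_j\Big(\log y_j+\frac1{y_j}-1\Big),\qquad\operatorname{tr}Z=\sum_j\frac{(y_j-1)^2}{y_j}\,w_j'\Gamma_0w_j.$$
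The matrix $Y^{1/2}\Gamma_0Y^{1/2}$ has the same eigenvalues as $\Gamma_1$, so $y_j\,w_j'\Gamma_0w_j\le\beta$. Thus $w_j'\Gamma_0w_j\le\beta/\max(1,y_j)$.

For every $y>0$,
$$\log y+\frac1y-1\ge\frac{(y-1)^2}{2y\max(1,y)}.$$
For $y\ge1$ this follows by writing the left side as $\int_1^y(s-1)s^{-2}ds$. For $y\le1$, the difference of the two sides vanishes at $1$ and has derivative $-(1-1/y)^2/2\le0$.

Consequently $\mathcal D\ge\operatorname{tr}Z/(2\beta)$. Insert this in (B.4) and use $\operatorname{tr}Z\ge\|E\|_F^2/\beta$. ∎

## C Auxiliary lemmata

**Lemma C.1.** *Let $S=BB'+N$ with $N\succeq0$, let $\Gamma_1\succeq\eta I$ with $\eta>0$, and let $B$ and $L$ be $n\times r$. Then:*

*(a) $f(BB'+\Gamma_1;S)\le f(\Gamma_1;N)+r\log(1+\|B\|^2/\eta)+r$;*

*(b) $f(\Gamma_1;N)\le f(LL'+\Gamma_1;N)+r\|N\|/\eta$.*

*Proof.* For (a), use $\det(BB'+\Gamma_1)=\det\Gamma_1\det(I_r+B'\Gamma_1^{-1}B)$, together with $B'(BB'+\Gamma_1)^{-1}B\preceq I_r$ and $(BB'+\Gamma_1)^{-1}\preceq\Gamma_1^{-1}$. For (b), note that $\det\Gamma_1\le\det(LL'+\Gamma_1)$. Moreover $\Gamma_1^{-1}-(LL'+\Gamma_1)^{-1}$ is positive semidefinite, with rank at most $r$ and norm at most $1/\eta$. ∎

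**Lemma C.2.** *Let $\operatorname{vec}\Xi\sim\mathcal N(0,\Omega)$ be independent of $F$, with $cI\preceq\Omega\preceq CI$ and $T^{-1}F'F=I_r$. If $\limsup n/T<1$, then Assumption 2 holds.*

*Proof.* For unit vectors $x$ and $y$, the variable $y'\Xi x$ is centered Gaussian with bounded variance. A union bound over $1/4$-nets of the two spheres, of sizes at most $9^n$ and $9^T$, gives $\|\Xi\|\le C_0\sqrt T$ with probability tending to one.

Condition on $F$. Let $F_\perp$ be a $T\times(T-r)$ matrix with orthonormal columns orthogonal to $F$. For a fixed unit $x$, the Gaussian vector $F_\perp'\Xi x$ has covariance at least $cI$. Bounding its density gives
$$\mathrm P\big(\|F_\perp'\Xi x\|\le2s\sqrt T\big)\le(Cs)^{T-r}.$$
The unit sphere has an $(s/C_0)$-net of size at most $(3C_0/s)^n$. For some $\epsilon>0$ and all large $n$, we have $T-r\ge(1+\epsilon)n$. So, for a small fixed $s$, the union bound over this net tends to zero. Then $\|F_\perp'\Xi x\|\ge s\sqrt T$ for all unit $x$, that is, $R\succeq s^2I$. ∎

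**Lemma C.3.** *Consider a model as in Theorem 2(a), with $\limsup n/T<1$ and $\eta^{-2}\le A_0n$. Fix $C_2$, and let $\mathcal W$ be the set of $\Gamma\in\mathbb S(G)$ such that $\eta I\preceq\Gamma\preceq\beta I$ and $\|\Gamma^{-1}\|_F\le C_2\sqrt n$. With probability tending to one,*
$$\sup_{\Gamma\in\mathcal W}|f(\Gamma;R)-f(\Gamma;\Gamma^\xi)|\le C\sqrt n\,\Big(1+\frac{n\log n}T\Big).$$

*Proof.* We use Lemma 1 of Laurent and Massart (2000): if the $\zeta_j$ are independent standard normal variables and $w_j\ge0$, then
$$\mathrm P\Big(\Big|\sum_jw_j(\zeta_j^2-1)\Big|>2\|w\|\sqrt x+2x\max_jw_j\Big)\le2e^{-x}.$$

The matrix $TR$ is Wishart with $T-1$ degrees of freedom and scale $\Gamma^\xi$. So, for fixed $\Gamma\in\mathcal W$, $T\operatorname{tr}(\Gamma^{-1}R)$ is a weighted sum of independent $\chi^2_1$ variables. The weights are the $n$ eigenvalues of $(\Gamma^\xi)^{1/2}\Gamma^{-1}(\Gamma^\xi)^{1/2}$, each repeated $T-1$ times. The squares of these $n$ eigenvalues sum to at most $Cn$. Thus, with probability at least $1-2e^{-x}$,
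$$|\operatorname{tr}[\Gamma^{-1}(R-\Gamma^\xi)]|\le C\sqrt n\,\big(\sqrt{x/T}+x/T\big)+Cn/T.$$

The set $\mathcal W$ lies in a Frobenius ball of radius $\beta\sqrt n$, in a space of dimension at most $(d+1)n$. It therefore contains an $n^{-2}$-net of size at most $\exp(C_3n\log n)$. Take $x=(C_3+1)n\log n$ and apply a union bound. Moving to the nearest point of the net changes $\Gamma^{-1}$ by at most $\eta^{-2}n^{-2}\le A_0/n$ in Frobenius norm. On $\mathcal E$ we have $\|R-\Gamma^\xi\|_F\le C\sqrt n$, so the resulting error is $O(n^{-1/2})$. ∎

**Lemma C.4.** *If $G$ is vertex-transitive and $\rho\in\mathbb N$, then $[(\Delta+\rho^{-2}I)^{-2}]_{ii}\le4+1024\,\Psi_n(\rho)$ for every $i$.*

*Proof.* We first repeat the spectral embedding argument of Lyons and Oveis Gharan (2018, Theorem 1.7). Let $P_k$ be the spectral projector of $\Delta$ for the interval $[0,s_k]$, where $s_k=1/(2k^2)$. By transitivity, $p=(P_k)_{ii}$ does not depend on $i$, and
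$$\sum_{j\text{ adjacent to }i}\|P_k(e_i-e_j)\|^2=\frac2n\operatorname{tr}(P_k\Delta)\le2s_kp.$$
If $j$ is within distance $k$ of $i$, the triangle inequality gives
$$2\{p-(P_k)_{ij}\}=\|P_k(e_i-e_j)\|^2\le2k^2s_kp=p.$$
Hence $p=\sum_j(P_k)_{ij}^2\ge V_n(k)p^2/4$, so $p\le4/V_n(k)$.

Next, for all $s\ge0$,
$$(s+\rho^{-2})^{-2}\le4+256\sum_{k=1}^\rho k^3\,\mathbf 1\{s\le s_k\}.\tag{C.1}$$
This is clear for $s>1/2$. Otherwise let $k_0$ be the largest $k\le\rho$ with $s\le s_k$. Then $k_0\ge\{8(s+\rho^{-2})\}^{-1/2}$, and the sum is at least $k_0^4/4$, which gives (C.1).

Apply (C.1) to $\Delta$, take the $i$th diagonal entry, and use $(P_k)_{ii}\le4/V_n(k)$. ∎
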